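# Many-Parent iGraphMix: Exponentially Fewer Labels for Unrestricted Readouts under Poisson Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

iGraphMix builds a virtual node by merging random parts of the neighborhoods of two labeled nodes, its parents. We determine how far such mixing can prevent a readout from over-fitting, and how many parents it needs. We assume that the nodes to be classified attach to an arbitrary unlabeled graph by independent Poisson edges with class-dependent rates. A network consists of an encoder of any depth with at most $M$ possible embeddings, followed by an unrestricted readout. With $m$ labels per class and no augmentation, the readout contributes $\sqrt{M/m}$ to the standard generalization bound. We prove that mixing all labeled nodes of a class reduces this to $O(\sqrt{\log M/m})$ for randomized encoders that are stable under adding one edge. For arbitrary deterministic encoders, we obtain a bound logarithmic in $M$ under a training margin of $O(\log M\log m)$ edge edits. Learning the encoder from a finite family costs the logarithm of the family's size. Many parents are necessary. For stable $p$-bit encoders, a small gap uniformly over readouts takes $\Theta(p)$ labels in the worst case, whereas the best two-parent rule takes $e^{\Theta(p)}$. Given $m\ge p^2$ labels, $\Theta(1+\sqrt{p/\log m})$ parents are necessary and sufficient.

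## 1 Introduction

*Mixup* (Zhang et al., 2018) trains a network on virtual samples made from pairs of real ones. Jeong et al. (2024) carried it to node classification with iGraphMix, whose virtual node inherits a random part of the edges of each of two parents. Because the construction acts on the input, it applies to any graph neural network (GNN).

The theory is much narrower than the method. The analysis of Jeong et al. (2024) concerns a two-layer graph convolutional network with bounded weights. It compares two upper bounds, which does not show that training without mixing needs more labels. The authors ask for a better edge sampling method and for an analysis of deeper networks. Behind both requests is one question: how many labels can be saved by recombining edges?

Recombination produces exponentially many neighborhoods from a few labeled nodes. However, all of them reuse the same edges, and on a large graph a test node may share no neighbor with any of them. We show that a short embedding that tolerates edge changes cannot detect this reuse, provided that enough parents are mixed.

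We assume that labeled and test nodes attach to an arbitrary unlabeled graph by independent Poisson edges whose rates depend on the class. There are $m$ labels per class. The network has an encoder, chosen from a finite family $\Phi$, with at most $M$ embeddings. Its readout may be any function of the embedding.

This paper makes three contributions. First, for randomized encoders that are stable under adding one edge, mixing all labeled nodes of a class gives a generalization gap of order $\sqrt{(\log M+\log|\Phi|)/m}$ (Theorem 5.4). The usual dependence on $M$ is replaced by $\log M$. Second, for arbitrary deterministic encoders, the test error is at most twice a margin error on the virtual nodes plus $O((\log M+\log|\Phi|)/m)$ (Theorem 5.6). The margin is $O(\log M\log m)$ edge edits, so this result is informative when degrees exceed that size. Last, no choice of two-parent edge sampling gives such a gap bound. For stable $p$-bit encoders, every two-parent rule needs exponentially many labels in the worst case, and with $m\ge p^2$ labels the required number of parents is $\Theta(1+\sqrt{p/\log m})$ (Corollary 6.3).

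## 2 Related Works

**Mixup and Data Augmentation** Zhang et al. (2021) approximate the Mixup loss by a regularized loss and bound the Rademacher complexity of the regularized class. Jeong et al. (2024) combine this approach with the transductive bound of Esser et al. (2021). Mixing more than two samples has been proposed before (Park et al., 2022; Venkataramanan et al., 2023). Our contribution is its label complexity on graphs. Chen et al. (2020) explain augmentation by a group as variance reduction. Wager et al. (2014) use Poisson thinning to prove a benefit of dropout for linear classifiers, and we use the same kind of model.

**Generalization of Readouts** Bounds for unrestricted readouts grow with the number of distinguishable inputs, such as the cells of a partition (Xu & Mannor, 2012) or Weisfeiler–Leman classes (Morris et al., 2023). The recent bound of Park et al. (2026) is distribution-free, but involves a Lipschitz-type constant of the readout and Wasserstein distances between samples of embeddings. The closest result we know is due to Blanc (2023). An $M$-valued query on $w$ points subsampled from $n$ reveals $O(wM/n)$ nats about the data, which corresponds to $O(M/m)$ here. Lemma 5.2 obtains logarithmic dependence on $M$, with exponential tails, for stable queries on Poisson data.

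**Proof Techniques** Nourdin et al. (2020) prove hypercontractivity for non-increasing Poisson functionals. We need a variant for functionals of bounded growth, and prove it by the interpolation method of Neveu (1976). Lemma 5.5 uses the exponential mechanism with an edit-distance score (McSherry & Talwar, 2007; Asi & Duchi, 2020), calibrated as in entropic optimal transport (Cuturi, 2013). Our lower bound adapts the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). A square-root threshold in the dimension also occurs in the different problem of sample amplification (Axelrod et al., 2020).

## 3 Preliminaries

**Notations** Fix a finite unlabeled *host graph* with node set $\mathcal U$ and arbitrary edges and features. A *target node* is a pair $v=(x,\eta)$, where $x$ is its own feature vector and $\eta\in\mathbb N^{\mathcal U}$ is the multiset of its edges to the host. We write $\delta_u$ for one edge to $u$. The notation $\eta\sim\mathrm{Poi}(\mu)$ means that the $\eta(u)$ are independent Poisson variables with means $\mu(u)$. The *thinning* $t\odot\eta$ keeps each edge independently with probability $t$. Logarithms are natural.

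**Poisson Neighborhoods** A target node of class $c$ has $\eta\sim\mathrm{Poi}(\mu_c)$ for an unknown vector $\mu_c$. Its feature may depend on $\eta$ in any way. We observe $m\ge2$ nodes from each of finitely many classes, all independent. A test node is drawn independently, with class probabilities $\pi_c$.

This includes the Poisson stochastic block model (Karrer & Newman, 2011), conditioned on the host, with edges between target nodes omitted. The analysis of Jeong et al. (2024) also excludes edges between labeled nodes. We evaluate the network on the host together with one target node at a time.

**Graph Neural Networks** We write a network as an *encoder* followed by a *readout* $\rho$. The encoder produces an embedding in a set of size at most $M$, where $M\ge2$. An embedding of $p$ bits has $M=2^p$. The readout is any function of the embedding. We consider two kinds of encoders.

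- A *deterministic encoder* is any measurable map $\phi(x,\eta)$. It may have any depth and any aggregation.
- An *$R$-stable encoder*, for $R\ge1$, draws the embedding from a law $W(\cdot\mid\eta)$ such that
$$W(z\mid\eta+\delta_u)\le R\,W(z\mid\eta)\qquad\text{for all }z,\eta,u. \tag{1}$$

Eq. (1) is a one-sided form of differential privacy (Dwork et al., 2006) for edges. For example, let any GNN on the host compute messages of $\ell_1$-norm at most one. Summing them over $\eta$, adding unit Laplace noise and quantizing gives an $e$-stable encoder.

The encoder is learned from a finite family $\Phi$, which may depend on the host but not on the labeled nodes. Fixed propagation or pre-training on the host gives $|\Phi|=1$.

**Theoretical Analysis on GNNs** Let $\mathcal L(f)$ be the expected test loss of a network $f$, for a loss with values in $[0,1]$. Let $\hat{\mathcal L}(f)$ be its training loss, with class $c$ weighted by $\pi_c$. Both average over any randomness in the encoder. Our baseline is the standard bound for an empirical distribution on $M$ points.

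*Remark* 3.1 (Generalization Gap Bound without Augmentation). With probability at least $1-\delta$, for all encoders in $\Phi$ and all readouts,
$$|\mathcal L(f)-\hat{\mathcal L}(f)|\le\frac12\sqrt{\frac Mm}+\sqrt{\frac{\log(|\Phi|/\delta)}{2m}}.$$

## 4 Method: Many-Parent iGraphMix

A virtual node with two parents shares about half of its edges with each. A flexible readout can recognize this resemblance and memorize the parents. Drawing a few edges from each of many parents weakens the resemblance without changing the law of the neighborhood.

**Definition 4.1** ($K$-parent iGraphMix). Let $1\le K\le m$. To generate a virtual node with label $c$, choose a uniformly random set $J$ of $K$ labeled nodes of class $c$, and set
$$\tilde x:=\frac1K\sum_{i\in J}x_i,\qquad \tilde\eta:=\sum_{i\in J}\frac1K\odot\eta_i, \tag{2}$$
with independent thinnings.

The case $K=1$ is standard training. The case $K=2$ is iGraphMix with mixing coefficient $1/2$ on distinct nodes of one class. The case $K=m$ pools the edges of a class and keeps each with probability $1/m$. For every $K$, the unconditional law of $\tilde\eta$ is $\mathrm{Poi}(\mu_c)$.

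## 5 Theoretical Analysis

In this section, we compare the law of a virtual embedding, given the labeled nodes, with the law of a test embedding. We treat stable encoders first and then reduce deterministic encoders to them.

**Definition 5.1** (Empirical losses). Draw $c$ from $\pi$ and generate a virtual node by Eq. (2). Then $\hat{\mathcal L}_K(f)$ is the expected loss of $f$ on this node, given the labeled nodes.

A *$k$-edit* of a node replaces its own feature arbitrarily and inserts or deletes at most $k$ of its edges. For a deterministic classifier $f$, the *margin error* $\hat{\mathcal L}^{(k)}_K(f)$ is the probability, given the labeled nodes, that some $k$-edit of the virtual node is not classified as $c$.

For the next two lemmas, fix one class and one $R$-stable encoder. Let $P$ be the law of the test embedding, and let $Q$ be the conditional law of the virtual embedding. Sums run over the support of $P$, which almost surely contains that of $Q$. Define the triangular discrimination
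$$D(Q,P):=\sum_z\frac{(Q(z)-P(z))^2}{Q(z)+P(z)}.$$

**Lemma 5.2.** *For $K=m$,*
$$\mathbb E\exp\Big(\frac m{16}D(Q,P)\Big)\le M^{2R}.$$

The proof starts from an infinitely large pool of edges and deletes edges at random. By stability, the second-order effect of deleting an edge is controlled by the information that the embedding carries about whether the edge was selected. These amounts of information add up to at most $\log M$.

With fewer parents, the relevant quantity is the overlap between two virtual nodes. The next lemma allows general weights, including the Beta weights of iGraphMix.

**Lemma 5.3.** *Let $\tilde\eta=\sum_{i=1}^m w_i\odot\eta_i$, where $w$ is a random probability vector independent of the labeled nodes. If $w'$ is an independent copy of $w$, then*
$$\mathbb E\sum_z\frac{Q(z)^2}{P(z)}\le\mathbb E\,M^{2R\langle w,w'\rangle}.$$

**Theorem 5.4** (Generalization Gap Bound for Stable Encoders). *Assume Poisson neighborhoods, and let $\Phi$ be a finite family of $R$-stable encoders with at most $M$ embeddings. Each of the following holds with probability at least $1-\delta$, simultaneously for all encoders in $\Phi$ and all readouts.*

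*(a) For $K=m$,*
$$|\mathcal L(f)-\hat{\mathcal L}_m(f)|\le\sqrt{\frac{16R\log M+8\log(|\Phi|/\delta)}m}.$$

*(b) For any fixed $1\le K\le m$,*
$$|\mathcal L(f)-\hat{\mathcal L}_K(f)|\le\sqrt{\frac{K^2}{2m}\big(M^{2R/K^2}-1\big)}+K\sqrt{\frac{\log(|\Phi|/\delta)}{2m}}.$$

*For a single encoder, the first term in (b) also bounds $\mathbb E\sup_\rho|\mathcal L(f)-\hat{\mathcal L}_K(f)|$.*

Thus $K$ parents divide the exponent of $M$ by order $K^2$. Once $K^2\ge2R\log M$, the first term in (b) is at most $\sqrt{2R\log M/m}$.

A deterministic encoder generally violates Eq. (1). Nevertheless, it always has a stable substitute that nearly preserves the law of its embedding.

**Lemma 5.5.** *Fix a class and a deterministic encoder $\phi$ with at most $M$ embeddings and test law $P$. Let $0<\theta\le1/4$ and*
$$k:=\frac3\theta\,\log m\,\log\frac{2M}\theta. \tag{3}$$
*There are an $e^2$-stable encoder $W$, with one extra output $\bot$, and a set $G$ of embeddings, neither depending on the labeled nodes, such that:*

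1. *$\mathbb E\,W(z\mid\eta)=(1-\theta)P(z)$ for every $z\ne\bot$, where $\eta$ is a test neighborhood;*
2. *$P(G)\ge1-1/m$;*
3. *if $S\subseteq G$ and no $k$-edit of $(x,\eta)$ is mapped into $S$ by $\phi$, then $W(S\mid\eta)\le1/m$.*

The substitute appears only in the proof. The resulting theorem concerns the original network, with no added noise.

**Theorem 5.6** (Generalization Bound for Arbitrary Deterministic Encoders). *Assume Poisson neighborhoods and the zero–one loss. Let $\Phi$ be any finite family of deterministic encoders with at most $M$ embeddings. Fix $0<\theta\le1/4$, and let $k$ be as in Eq. (3). With probability at least $1-\delta$, every $f=\rho\circ\phi$ with $\phi\in\Phi$ satisfies*
$$(1-2\theta)\,\mathcal L(f)\le\hat{\mathcal L}_m^{(k)}(f)+\frac{240\log M+8\log(|\Phi|/\delta)}{\theta m}.$$

For $\theta=1/4$, the margin is $k=12\log m\log(8M)$ and
$$\mathcal L(f)\le2\hat{\mathcal L}_m^{(k)}(f)+O\Big(\frac{\log M+\log(|\Phi|/\delta)}m\Big). \tag{4}$$
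The readout may be a table with $M$ freely chosen entries. Neither the bound nor the margin depends on the degree or on the size of the host. The proofs are given in Appendix A.

## 6 Comparison with Other Augmentation Methods

We now show that a more careful two-parent sampler cannot achieve the same gain. The lower bound covers every way of combining a limited number of nodes.

**Definition 6.1** (Augmentation rules). A *rule* is a randomized map from the labeled nodes to a virtual node and a possibly soft label. It may depend on the host and the encoder family, but not on the unknown $\mu_c$.

A *$K$-parent rule* first selects an ordered tuple of $K$ labeled nodes, by any procedure that may inspect all the data. It then generates its output without using any other labeled node.

The parents may belong to different classes. DropEdge (Rong et al., 2020) on the edges of the target node is a one-parent rule. iGraphMix is a two-parent rule for every mixing distribution and every way of matching partners.

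**Theorem 6.2** (Lower Bound for All Rules). *There is an absolute constant $c_0>0$ with the following property. For all integers $p\ge1$ and $k\ge0$, there are a host graph, a $3$-stable encoder $W$ and a family $\Phi$ of $p^2$ deterministic encoders, all with embeddings in $\{0,1\}^p$, for which the following holds. Take either*

- *any $K$-parent rule, with $K^2\log(2m)\le c_0p$, or*
- *any rule, with $m\le c_0p$.*

*Then there are two equiprobable classes with Poisson neighborhoods and an encoder $\phi\in\Phi$ such that, with probability at least $0.99$ over the labeled nodes:*

*(a) For each of $W$ and $\phi$, some readout has test error at most $0.01$.*

*(b) For each of $W$ and $\phi$, there is a set $T$ that contains the virtual embedding with probability at least $0.99$. Every readout can be changed outside $T$ to have test error at most $0.02$, and also to have test error at least $0.98$.*

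*(c) With probability at least $0.99$, $\phi$ is constant on the $k$-edits of the virtual node. The same holds for a test node.*

The classes are easy to separate, but the augmented training loss says almost nothing about the test error. By (c), a margin does not help. For instance, take Definition 4.1 with $K^2\log(2m)\le c_0p$. By Markov's inequality, the optimal readout for $\phi$ has virtual error at most $0.1$ with probability at least $0.9$. Hence, with probability at least $0.89$, some network has margin error at most $0.12$ and test error at least $0.98$. Eq. (4) rules this out for $K=m$ once $m$ is a large constant multiple of $p$.

Call a rule *reliable* for $(p,m)$ if its expected zero–one generalization gap, in absolute value and maximized over readouts, is at most $0.1$. This is required for every host, every two equiprobable classes with Poisson neighborhoods, and every $3$-stable encoder with at most $2^p$ embeddings.

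**Corollary 6.3.** *For all sufficiently large $p$, the following hold with absolute constants.*

*(a) The least $m$ admitting a reliable rule is $\Theta(p)$. The least $m$ admitting a reliable one-parent or two-parent rule is $e^{\Theta(p)}$.*

*(b) For $m\ge p^2$, the least $K$ admitting a reliable $K$-parent rule is*
$$\Theta\Big(1+\sqrt{p/\log m}\Big).$$

*All the upper bounds are attained by Definition 4.1.*

Finally, the margin in Eq. (4) is necessary up to logarithmic factors.

**Proposition 6.4.** *For all integers $d\ge1$ and $m\ge2$, there are two classes with Poisson neighborhoods of mean degree $d$, a deterministic encoder with $\log M=O(d\log(md))$, and a data-dependent readout such that, for all $K\le m$ and $k<d/2$,*
$$\mathbb E\,\hat{\mathcal L}_K^{(k)}(f)\le\frac4d,\qquad\mathbb E\,\mathcal L(f)\ge1-\frac4d-\frac1m.$$

The proofs are given in Appendix B.

## 7 Conclusion

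**Summary** Under Poisson neighborhoods, mixing many parents makes the label cost of an unrestricted readout logarithmic in the number of embeddings. This holds for stable encoders, and for all deterministic encoders under an edge-edit margin. For stable encoders, uniform edge sampling uses the optimal number of parents up to a constant factor when $m\ge p^2$.

**Future Works** One direction is to allow latent subgroups within a class, where the parents must be chosen from the right subgroup. Another is to decide whether mixing inside the host graph can also reduce the cost $\log|\Phi|$ of learning the encoder.

# Appendices

## A Proofs for the Theoretical Analysis

We use the superposition and marking properties of Poisson processes (Last & Penrose, 2017). We also use that, for $\Xi_s\sim\mathrm{Poi}(s\mu)$ and bounded $H$,
$$\frac{d}{ds}\mathbb EH(\Xi_s)=\sum_u\mu(u)\,\mathbb E[H(\Xi_s+\delta_u)-H(\Xi_s)]=\frac1s\,\mathbb E\sum_{e\in\Xi_s}[H(\Xi_s)-H(\Xi_s-e)]. \tag{5}$$
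The first equality follows by differentiating the Poisson probabilities, and the second is Mecke's formula. Sums over edges count multiplicity.

### A.1 Proof of Lemma 5.2

Let $\mu$ be the intensity of the class. For real $s\ge m$, put $t=1/s\le1/2$. For a multiset $\Xi$, let $Q=Q_{s,\Xi}$ be the law of the embedding $Z$ of $t\odot\Xi$. The pooled labeled edges have law $\mathrm{Poi}(m\mu)$, so the lemma concerns $Q_{m,\Xi_m}$.

Write $D=D(Q,P)=\sum_zP(z)\psi(Q(z)/P(z))$, where
$$\psi(y)=\frac{(y-1)^2}{y+1}=y-3+\frac4{y+1},\qquad\psi'(y)=\frac{(y-1)(y+3)}{(y+1)^2}\in[-3,1].$$
We need two elementary inequalities, valid for $y>0$ and $y'\ge0$:
$$y\,\psi'(y)^2\le2\psi(y), \tag{6}$$
$$0\le\psi(y')-\psi(y)-\psi'(y)(y'-y)=\frac{4(y'-y)^2}{(y+1)^2(y'+1)}\le\frac{(y'-y)^2}y. \tag{7}$$
Eq. (6) follows from $2(y+1)^3-y(y+3)^2=(y-1)^2(y+2)\ge0$.

**Step 1: Deleting one edge.** Fix $s$ and $\Xi$. For $e\in\Xi$, let $I_e$ indicate that the thinning keeps $e$. Let $Q_e^0$ and $Q_e^1$ be the laws of $Z$ given $I_e=0$ and $I_e=1$. Then $Q=(1-t)Q_e^0+tQ_e^1$ and $Q_e^0=Q_{s,\Xi-e}$. Define
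$$\Delta_e:=Q_e^0-Q=-t(Q_e^1-Q_e^0)=-\frac t{1-t}(Q_e^1-Q).$$
Since $\partial_tQ=\sum_e(Q_e^1-Q_e^0)$, we have
$$s\,\partial_sQ=\sum_e\Delta_e. \tag{8}$$
With $g=\psi'(Q/P)$, split the change of $D$ into a linear part and a remainder:
$$D(Q_e^0,P)-D=L_e+C_e,\qquad L_e:=\langle\Delta_e,g\rangle,\qquad C_e\ge0.$$
The vector $\Delta_e$ sums to zero, and its positive part has mass at most $t$. As $\psi'\in[-3,1]$, it follows that
$$|L_e|\le4t,\qquad|L_e+C_e|\le4t,\qquad C_e\le8t. \tag{9}$$

**Step 2: The linear parts.** The variables $(I_e-t)/\sqrt{t(1-t)}$ are orthonormal, and $\mathrm{Cov}(I_e,g(Z))=-(1-t)L_e$. Bessel's inequality and Eq. (6) give
$$\sum_eL_e^2\le\frac t{1-t}\sum_zQ(z)g(z)^2\le4tD. \tag{10}$$

**Step 3: The remainders.** If $Q(z)=0$, then $Q_e^0(z)=Q_e^1(z)=0$, so such $z$ can be omitted. By Eq. (7),
$$C_e\le\sum_z\frac{\Delta_e(z)^2}{Q(z)}\le4t^2\sum_z\frac{(Q_e^1(z)-Q(z))^2}{Q(z)}.$$
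Stability gives $Q_e^1\le RQ_e^0$, and hence $Q_e^1\le RQ$. On $[0,R]$ we have $y\log y-y+1\ge(y-1)^2/(2R)$, by comparing second derivatives. Therefore $C_e\le8Rt^2\,\mathrm{KL}(Q_e^1\|Q)$.

The mutual information between $I_e$ and $Z$ is at least $t\,\mathrm{KL}(Q_e^1\|Q)$. Since the $I_e$ are independent, these mutual informations sum to at most the entropy of $Z$. Thus
$$\sum_eC_e\le8Rt\log M. \tag{11}$$

**Step 4: Varying the pool size.** Set
$$\lambda(s):=\frac{ms}{8(m+s)},\qquad H(s,\Xi):=\exp\big(\lambda(s)D(Q_{s,\Xi},P)\big),\qquad h(s):=\mathbb EH(s,\Xi_s).$$
For $s\ge m$, we have $\lambda t\le1/16$, $\lambda\le m/8$ and $s\lambda'=8\lambda^2t$. Since $D\le2$, the function $H$ is bounded, and $\partial_sH$ grows at most linearly in $|\Xi|$. We may therefore differentiate under the expectation. Eqs. (5) and (8) give
$$s\,h'(s)=\mathbb E\Big[H\Big(s\lambda'D-\sum_e\big(e^{\lambda(L_e+C_e)}-1-\lambda L_e\big)\Big)\Big].$$
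By Eq. (9), $|\lambda(L_e+C_e)|\le1/4$ and $2\lambda C_e\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, each summand is at most
$$\lambda C_e+2\lambda^2L_e^2+2\lambda^2C_e^2\le2\lambda C_e+2\lambda^2L_e^2.$$
Eqs. (10) and (11) now yield
$$s\,h'(s)\ge\mathbb E\big[H\big((s\lambda'-8\lambda^2t)D-16\lambda Rt\log M\big)\big]\ge-\frac{2mR\log M}s\,h(s).$$
Integrating $(\log h)'\ge-2mR\log M/s^2$ gives
$$\log h(m)\le\log h(s)+2R\log M\qquad\text{for all }s\ge m.$$

It remains to show that $h(s)\to1$. Two conditionally independent thinnings of $\Xi_s$ have the form $\zeta+\zeta_1$ and $\zeta+\zeta_2$. The three parts are independent Poisson processes with intensities $t\mu$, $(1-t)\mu$ and $(1-t)\mu$. As $s\to\infty$, the pair converges in total variation to two independent copies of $\mathrm{Poi}(\mu)$. Hence $\mathbb EQ(z)^2\to P(z)^2$, while $\mathbb EQ(z)=P(z)$. So $D\to0$ in probability, and bounded convergence gives $h(s)\to1$. Since $\lambda(m)=m/16$, the lemma follows. $\square$

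### A.2 Proof of Lemma 5.3

Call $(\eta,\eta')$ an *$\omega$-correlated pair with intensity $\mu$* if $\eta=\zeta+\zeta_1$ and $\eta'=\zeta+\zeta_2$, for independent Poisson processes with intensities $\omega\mu$, $(1-\omega)\mu$ and $(1-\omega)\mu$.

**Lemma A.1.** *Let $g\ge0$ be bounded, with $g(\eta+\delta_u)\le Rg(\eta)$ for all $\eta,u$. If $q:=1+R\omega\le2$, then an $\omega$-correlated pair satisfies*
$$\mathbb E\,g(\eta)g(\eta')\le\big(\mathbb E\,g(\eta)^q\big)^{2/q}.$$

*Proof.* Adding a positive constant preserves the hypothesis, so by a limit we may assume that $g$ is bounded away from zero. For $s\in[0,1]$, define
$$g_s(\eta):=\big(\mathbb E\,g(\eta+\Xi_{1-s})^q\big)^{1/q}.$$
This function also satisfies the hypothesis. Let $(\eta_s,\eta'_s)$ be $\omega$-correlated with intensity $s\mu$, and put $\Gamma(s)=\mathbb E\,g_s(\eta_s)g_s(\eta'_s)$. We must show that $\Gamma(1)\le\Gamma(0)$.

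Let $a_u=g_s(\eta_s+\delta_u)/g_s(\eta_s)\in(0,R]$, and define $b_u$ in the same way from $\eta_s'$. Eq. (5) gives
$$(\partial_sg_s)(\eta_s)=-g_s(\eta_s)\sum_u\mu(u)\frac{a_u^q-1}q.$$
Applying Eq. (5) also to the three parts of the pair, we obtain
$$\Gamma'(s)=\mathbb E\Big[g_s(\eta_s)g_s(\eta_s')\sum_u\mu(u)\big(\omega(a_u-1)(b_u-1)-\kappa(a_u)-\kappa(b_u)\big)\Big],$$
where $\kappa(a)=(a^q-1)/q-(a-1)$. We have $\kappa(1)=\kappa'(1)=0$, and $\kappa''(a)=(q-1)a^{q-2}\ge(q-1)/R=\omega$ on $(0,R]$. Thus $\kappa(a)\ge\omega(a-1)^2/2$, and $\Gamma'\le0$. $\square$

Now generate two virtual neighborhoods $\tilde\eta,\tilde\eta'$ independently from the same labeled nodes. Then
$$\mathbb EQ(z)^2=\mathbb E\,W(z\mid\tilde\eta)W(z\mid\tilde\eta').$$
Given their weights $w,w'$, the marking property shows that they are $\omega$-correlated with $\omega=\langle w,w'\rangle$.

If $R\omega\le1$, apply Lemma A.1 to $g=W(z\mid\cdot)$. Since $g\le1$, we have $\mathbb Eg^q\le P(z)$. As $2/q-1\in[0,1]$, concavity gives
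$$\sum_z\frac{\mathbb E[W(z\mid\tilde\eta)W(z\mid\tilde\eta')\mid w,w']}{P(z)}\le\sum_zP(z)^{2/q-1}\le M^{2-2/q}\le M^{2R\omega}.$$
If $R\omega>1$, each numerator is at most $P(z)$, so the sum is at most $M\le M^{2R\omega}$. Averaging over $w,w'$ proves Lemma 5.3. $\square$

### A.3 Proof of Theorem 5.4

For a fixed encoder, write $P_c,Q_c$ for the laws in class $c$. The absolute gap of every readout is at most
$$\tau:=\sum_c\pi_c\,\mathrm{TV}(Q_c,P_c),$$
where $\mathrm{TV}$ is the total variation distance.

**Part (a).** Let $\bar D=\sum_c\pi_cD(Q_c,P_c)$. Lemma 5.2 and convexity give $\mathbb Ee^{m\bar D/16}\le M^{2R}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every encoder satisfies
$$\bar D\le\frac{32R\log M+16\log(|\Phi|/\delta)}m. \tag{12}$$
Cauchy–Schwarz gives $\mathrm{TV}\le\sqrt{D/2}$, and hence $\tau\le\sqrt{\bar D/2}$. This proves (a). The same argument gives Eq. (12) when each member of $\Phi$ uses a different stable encoder for each class.

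**Part (b).** For independent parent sets $J,J'$, we have $\langle w,w'\rangle=|J\cap J'|/K^2$. Put $y=M^{2R/K^2}$. For fixed $J$,
$$\mathbb E\,y^{|J\cap J'|}=\sum_{A\subseteq J}(y-1)^{|A|}\Pr(A\subseteq J')\le\Big(1+\frac{K(y-1)}m\Big)^K\le e^{K^2(y-1)/m}.$$
Pinsker's and Jensen's inequalities give $2\,\mathrm{TV}(Q,P)^2\le\log\sum_zQ(z)^2/P(z)$. By Lemma 5.3 and Jensen's inequality again,
$$\mathbb E\tau\le\sqrt{K^2(y-1)/(2m)}.$$

A labeled node of class $c$ is a parent in that class with probability $K/m$. Replacing it therefore changes $\tau$ by at most $\pi_cK/m$. The squares of these bounds sum to at most $K^2/m$. McDiarmid's inequality and a union bound over $\Phi$ complete the proof. $\square$

### A.4 Proof of Lemma 5.5

Consider the embeddings $z$ with $P(z)>0$; all others receive probability zero under $W$. Let $d_z(\eta)$ be the $\ell_1$-distance from $\eta$ to the nonempty set $\{\eta':\phi(x',\eta')=z\text{ for some }x'\}$. For a real vector $a=(a_z)$, define
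$$\Lambda_a(\eta):=1+\sum_ze^{a_z-d_z(\eta)},\qquad W(z\mid\eta):=\frac{e^{a_z-d_z(\eta)}}{\Lambda_a(\eta)},\qquad W(\bot\mid\eta):=\frac1{\Lambda_a(\eta)}.$$
One edge changes each numerator and the denominator by a factor in $[1/e,e]$. So $W$ is $e^2$-stable for every $a$.

**Property 1.** Let $(x,\eta)$ be a test node and $Z=\phi(x,\eta)$. Consider the smooth function
$$\Psi(a):=(1-\theta)\sum_zP(z)a_z-\mathbb E\log\Lambda_a(\eta).$$
Since $d_Z(\eta)=0$, we have $\log\Lambda_a(\eta)\ge\max(a_Z,0)$. Hence $\Psi(a)\le-\theta\sum_zP(z)|a_z|$, and $\Psi$ has a maximizer. Fix $a$ to be a maximizer. The equation $\nabla\Psi(a)=0$ is Property 1.

**Property 2.** Put $b=\log(2M/\theta)$ and $S_j=\{z:a_z>jb\}$ for integers $j\ge0$. Suppose that $Z\in S_{j+1}$. Then the numerator of $Z$ exceeds $e^{(j+1)b}$. There are at most $M$ outputs outside $S_j$, including $\bot$, and their numerators total at most $Me^{jb}=(\theta/2)e^{(j+1)b}$. Thus $W(S_j\mid\eta)\ge1/(1+\theta/2)$ on this event. By Property 1,
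$$P(S_{j+1})\le(1+\theta/2)(1-\theta)P(S_j)\le e^{-\theta/2}P(S_j).$$
Let $r=\theta^{-1}\log m$ and $j=\lceil2r\rceil$. Then $G:=\{z:a_z\le jb\}$ has $P(G)\ge1-1/m$.

**Property 3.** We have $b\ge1$ and $r\ge4\log2>8/3$. Therefore
$$jb+\log(Mm)\le(2r+1)b+b+rb/4\le3rb=k.$$
If $S\subseteq G$ and $d_z(\eta)>k$ for all $z\in S$, then $W(S\mid\eta)\le Me^{jb-k}\le1/m$. $\square$

### A.5 Proof of Theorem 5.6

For any laws $P',Q'$ and any set $S$, Cauchy–Schwarz gives
$$P'(S)-Q'(S)\le\sqrt{D(Q',P')\,\big(P'(S)+Q'(S)\big)}\le\frac\theta2\big(P'(S)+Q'(S)\big)+\frac{D(Q',P')}{2\theta}.$$
Since $(1-\theta/2)/(1+\theta/2)\ge1-\theta$, this implies
$$(1-\theta)P'(S)\le Q'(S)+\frac{D(Q',P')}{2\theta}. \tag{13}$$

For each $\phi\in\Phi$ and each class $c$, take the encoder $W_c$ and the set $G_c$ from Lemma 5.5. Let $P'_c,Q'_c$ be the test and virtual laws under $W_c$. Apply Eq. (12) with $R=e^2$ and $M+1\le M^2$ outputs. With probability at least $1-\delta$, for all $\phi$,
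$$\sum_c\pi_cD(Q'_c,P'_c)\le\frac{64e^2\log M+16\log(|\Phi|/\delta)}m.$$

On this event, take any $f=\rho\circ\phi$. Let $\varepsilon_c$ and $\hat\varepsilon_c$ be its test error and margin error in class $c$, and let $S_c=\{z\in G_c:\rho(z)\ne c\}$. Properties 1 and 2 give
$$P'_c(S_c)\ge(1-\theta)(\varepsilon_c-1/m).$$
If all $k$-edits of a virtual node are classified as $c$, then none is mapped into $S_c$. Property 3 therefore gives $Q'_c(S_c)\le\hat\varepsilon_c+1/m$. By Eq. (13),
$$(1-\theta)^2\varepsilon_c\le\hat\varepsilon_c+\frac2m+\frac{D(Q'_c,P'_c)}{2\theta}.$$
Average over $c$, and use $(1-\theta)^2\ge1-2\theta$, $2\le\theta^{-1}\log M$ and $32e^2+1\le240$. $\square$

## B Proofs of the Lower Bounds

### B.1 A Fingerprinting Lemma

Fix an integer $a\ge1$, and define $F(y):=\Pr(\mathrm{Poi}(y)\ge a)$. This is the distribution function of the Gamma law with shape $a$ and rate one. Stirling's bound gives
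$$\Pr(\mathrm{Poi}(y)=j)\le(j+1)^{-1/2}\qquad\text{for all }y\ge0\text{ and integers }j\ge0. \tag{14}$$
In particular, $0\le F'(y)=\Pr(\mathrm{Poi}(y)=a-1)\le a^{-1/2}$.

Let $\nu\in\mathbb R^p$ have independent $\mathrm{Gamma}(a)$ coordinates. Given $\nu$, let $N_1,N_2,\ldots$ be independent $\mathrm{Poi}(\nu)$ vectors. Apply $F$ coordinatewise, and put
$$\xi_0:=\frac{a\mathbf 1-\nu}{\sqrt a},\qquad\xi_i:=\frac{N_i-\nu}{\sqrt a}\quad(i\ge1).$$
The next lemma says that any output computed from a few nodes is correlated with their sampling noise or with the error of the prior mean.

**Lemma B.1.** *Let $n\ge0$, and let $Y\in[-\frac12,\frac32]^p$ be conditionally independent of $\nu$ given $N_1,\ldots,N_n$. Then*
$$\Pr\Big(\sum_{i=0}^n\langle Y-F(\nu),\xi_i\rangle<\frac p{16}\Big)\le2\exp\Big(-\frac p{4608(n+1)}\Big).$$

*Proof.* Put $A_j=a+\sum_{i=1}^nN_{ij}$, $G_j=(n+1)\nu_j$ and $\bar\nu_j=A_j/(n+1)$. Given the counts and $Y$, the $G_j$ are independent with laws $\mathrm{Gamma}(A_j)$. Since $\sum_{i=0}^n\xi_{ij}=(A_j-G_j)/\sqrt a$, the sum in the lemma equals $V+\sum_jU_j$, where
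$$V:=\sum_j\big(Y_j-F(\bar\nu_j)\big)\frac{A_j-G_j}{\sqrt a},\qquad U_j:=\big(F(\nu_j)-F(\bar\nu_j)\big)\frac{G_j-A_j}{\sqrt a}.$$

The $U_j$ are independent and identically distributed. They are nonnegative because $F$ is increasing. Integration by parts under the conditional Gamma law, followed by integration against the density $F'$ of $\nu_j$, gives
$$\mathbb EU_j=\frac{\mathbb E[\nu_jF'(\nu_j)]}{\sqrt a}=\frac{\sqrt a}2\binom{2a}a4^{-a}\ge\frac14.$$
The bound on $F'$ gives $U_j\le(G_j-A_j)^2/((n+1)a)$. The conditional fourth central moment of $G_j$ is $3A_j^2+6A_j\le9A_j^2$. Also, $\mathbb EA_j^2\le\mathbb EG_j^2\le2(n+1)^2a^2$. Thus $\mathbb EU_j^2\le18$. The Chernoff bound with $e^{-y}\le1-y+y^2/2$ for $y\ge0$ now gives
$$\Pr\Big(\sum_jU_j<\frac p8\Big)\le\exp\Big(-\frac{(p/8)^2}{2\cdot18p}\Big)=e^{-p/2304}.$$

If $G\sim\mathrm{Gamma}(A)$ and $|s|\le1/2$, then $\mathbb Ee^{s(G-A)}\le e^{As^2}$. Take $\lambda=1/(144(n+1))$ and $\sigma=\frac94\lambda^2(n+1)$. Using $|Y_j-F(\bar\nu_j)|\le3/2$, and then conditional Jensen,
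$$\mathbb Ee^{-\lambda V}\le\mathbb E\exp\Big(\frac{9\lambda^2}{4a}\sum_jA_j\Big)\le\mathbb E\exp\Big(\frac{9\lambda^2}{4a}\sum_jG_j\Big)=\Big(1-\frac\sigma a\Big)^{-ap}\le e^{2\sigma p}.$$
Hence $\Pr(V<-p/16)\le\exp(2\sigma p-\lambda p/16)=\exp(-p/(4608(n+1)))$. Adding the two probabilities proves the lemma. $\square$

### B.2 Proof of Theorem 6.2

We call the two alternatives in the theorem Case 1 and Case 2. Below, $o(1)$ denotes a quantity that tends to zero as $c_0\to0$, uniformly in all other parameters. In both cases $p\ge1/c_0$.

**Construction.** The host consists of $p$ nonempty groups of nodes, identified by one-hot features. Target nodes have a constant own feature. Let $N_j(\eta)$ count the edges to group $j$, so that $N(\eta)$ is the result of one sum aggregation. Put $a=(2k+1)^2p^8$, and let $\Phi$ consist of the encoders
$$\phi_r(\eta)_j:=\mathbf 1\{N_j(\eta)\ge a+(2k+1)r\},\qquad r=0,\ldots,p^2-1.$$
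The encoder $W$ flips each bit of $\phi_0(\eta)$ independently with probability $1/4$. One edge changes at most one bit of $\phi_0$, so $W$ is $3$-stable.

For $c=1,2$, draw independent vectors $\nu^c$ as in Appendix B.1. Let $\mu_c$ spread mass $\nu^c_j$ uniformly over group $j$. Choose $r$ uniformly and independently, and set $\phi=\phi_r$. Until the last step, probabilities include these random choices.

Define $\xi^c_0,\ldots,\xi^c_m$ from the counts of the labeled nodes of class $c$. For an embedding $z$, put $Y(z)=z$ for the deterministic encoders and $Y(z)=2z-\frac12\mathbf 1$ for $W$. Set
$$s_i^c(z):=\langle Y(z)-F(\nu^c),\xi_i^c\rangle.$$
For each of the two encoders, let $T=T_1\cap T_2$, where
$$T_c:=\begin{cases}\{z:\max_{0\le i\le m}s_i^c(z)\ge p/(16(K+1))\}&\text{in Case 1},\\[2pt]\{z:\sum_{i=0}^ms_i^c(z)\ge p/16\}&\text{in Case 2}.\end{cases}$$

**Step 1: Virtual embeddings lie in $T$.** In Case 1, first fix the indices of the parents. Suppose that $n\le K$ distinct parents belong to class $c$. Given their counts, the positions of their edges within the groups are independent of $\nu^c$. The same is true of $r$ and of the nodes of the other class. So Lemma B.1 applies to $Y(\tilde z)$, where $\tilde z$ is the virtual embedding. If a sum of at most $K+1$ scores reaches $p/16$, then $\tilde z\in T_c$.

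A data-dependent selection chooses each tuple with conditional probability at most one. Its failure probability is therefore at most the sum of the failure probabilities of the $(2m)^K$ fixed tuples. Hence
$$\Pr(\tilde z\notin T)\le4(2m)^K\exp\Big(-\frac p{4608(K+1)}\Big)=o(1),$$
because $K\log(2m)\le c_0p/K$ and $p/K\ge1/c_0$.

In Case 2, Lemma B.1 with $n=m$ gives $\Pr(\tilde z\notin T)\le4\exp(-p/(4608(m+1)))=o(1)$.

**Step 2: Test embeddings avoid $T$.** Let $z$ be the embedding of a test node of class $c$ under $W$ or $\phi_0$. Given $\nu^c$ and the labeled nodes, $Y(z)$ has mean $F(\nu^c)$. Thus, for each $i$, the score $s_i^c(z)$ is a sum of $p$ independent centered variables, the $j$-th bounded in absolute value by $\frac32|\xi_{ij}^c|$. For $|\lambda|\le1/2$,
$$\mathbb Ee^{\lambda\xi^c_{0j}}\le e^{\lambda^2},\qquad\mathbb Ee^{\lambda\xi^c_{ij}}\le\mathbb Ee^{\lambda^2\nu^c_j/a}\le e^{2\lambda^2}\quad(i\ge1).$$
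The summands are therefore sub-exponential with absolute constants.

In Case 1, Bernstein's inequality gives an absolute $c_1>0$ with
$$\Pr(z\in T_c)\le(m+1)e^{-c_1p/K^2}\le e^{-(c_1-c_0)p/K^2}=o(1).$$
In Case 2, $\mathbb E(\sum_{i=0}^m\xi_{ij}^c)^2=m+1$, so $\sum_is_i^c(z)$ has variance at most $\frac94p(m+1)$. Chebyshev's inequality gives $\Pr(z\in T_c)\le576(m+1)/p=o(1)$.

By Eq. (14), a test node satisfies
$$\Pr\big(\phi_r(\eta)\ne\phi_0(\eta)\big)\le p\cdot\frac{(2k+1)p^2}{\sqrt a}=\frac1p. \tag{15}$$
So the same conclusion holds for $\phi$.

**Step 3: The classes are separable.** The numbers $F(\nu_j^c)$ are independent and uniform on $[0,1]$. Under either $W$ or $\phi_0$, the embedding laws $P_1,P_2$ are product measures. Hence
$$\mathbb E\sum_z\sqrt{P_1(z)P_2(z)}\le\beta^p$$
for an absolute $\beta<1$. The optimal readout has error $\frac12\sum_z\min(P_1(z),P_2(z))$, whose expectation is at most $\beta^p/2=o(1)$. Eq. (15) transfers this to $\phi$.

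**Step 4: The margin.** The encoder $\phi_r$ is constant on the $k$-edits of a node unless some count is within $k$ of the threshold $a+(2k+1)r$. For any neighborhood, each of the $p$ counts excludes at most one value of $r$. Both the virtual and the test neighborhood are independent of $r$. So each violates the condition with probability at most $1/p$.

**Step 5: Fixing the instance.** Condition on $\nu^1,\nu^2,r$ and the labeled nodes, and add up the conditional failure probabilities in Steps 1–4 for both encoders. For sufficiently small $c_0$, this sum has expectation at most $10^{-4}$. Fix $\nu^1,\nu^2,r$ for which its expectation over the labeled nodes is at most $10^{-4}$. By Markov's inequality, the sum is at most $0.01$ with probability at least $0.99$.

On this event, (a) and (c) hold, the virtual mass of $T$ is at least $0.99$, and its test mass is at most $0.01$. Changing a readout outside $T$ to the optimal readout gives test error at most $0.02$. Changing it to the opposite of the optimal readout gives test error at least $0.98$. This proves (b). $\square$

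### B.3 Proof of Corollary 6.3

**Lower bounds.** For the encoder $W$, the two readouts in Theorem 6.2(b) differ by at least $0.96$ in test error and by at most $0.01$ in training loss. One of them therefore has an absolute gap of at least $0.475$. Since $0.99\cdot0.475>0.1$, every reliable rule has $m>c_0p$, and every reliable $K$-parent rule has $K^2\log(2m)>c_0p$. Together with $K\ge1$, these give all the lower bounds.

**Upper bounds.** Put $R=3$ and $M=2^p$. For $K=m$, Lemma 5.2 and Jensen's inequality bound the expected gap by $\sqrt{48p\log2/m}$. So $m=O(p)$ suffices. For $K\in\{1,2\}$, the expectation bound in Theorem 5.4 shows that $m=e^{O(p)}$ suffices.

For (b), take $K=\lceil\sqrt{18p\log2/\log m}\,\rceil$. Then $M^{2R/K^2}\le m^{1/3}$ and $K^2\le38p\le38\sqrt m$. For large $p$, we have $K\le m$, and the expected gap is at most $\sqrt{19\,m^{-1/6}}\le0.1$. $\square$

### B.4 Proof of Proposition 6.4

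Let the host consist of disjoint sets $\mathcal U_1,\mathcal U_2$, each of size $n=(md)^2$. Let $\mu_c$ equal $d/n$ on $\mathcal U_c$ and zero elsewhere. The encoder outputs $\eta$ itself if $|\eta|\le3d$, and a fixed symbol otherwise. We may take $M=(2n+1)^{3d}+1$.

Call a host node *seen* if it is adjacent to a labeled node. Suppose that a strict majority of the edges of $\eta$ end in $\mathcal U_c$. The readout outputs $c$ if a strict majority of the edges end at seen nodes, and outputs the other class otherwise. It is arbitrary in all remaining cases.

By Chebyshev's inequality, a virtual or test neighborhood has size in $[d/2,3d/2]$ with probability at least $1-4/d$. All edges of a virtual node of class $c$ end at seen nodes of $\mathcal U_c$. If its size is in this range, then after fewer than $d/2$ edits the surviving original edges still form a strict majority, and the size is at most $2d$. This proves the first inequality.

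The expected number of edges from a test node to seen nodes is at most $md\cdot d/n=1/m$. A test node with no such edge and with size in $[d/2,3d/2]$ is misclassified. This proves the second inequality. $\square$

## C Further Discussions

The results have four limitations. First, they assume independent Poisson edges given the class, and evaluate one target node at a time. They are not distribution-free transductive bounds. Second, the gain concerns the readout, while the encoder still costs $\log|\Phi|$. Third, the margin in Theorem 5.6 requires large degrees, and predictions that survive a change of the target's own feature. The theorem therefore does not explain gains observed on citation graphs of small degree. Fourth, the results count labels and concern guarantees that are uniform over readouts. Fitting an unrestricted readout may require exponentially many virtual nodes, and the lower bounds do not prevent a particular optimizer from selecting a good readout with two parents.
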